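# The Variance in Gaussian Belief Propagation: Exact Initialization Set, Finite-Time Bounds, and a Nearly Linear Time Test Away From the Threshold

Claude

*Autonomous unpublished manuscript*

***Abstract*—Su and Wu showed that the variances of Gaussian belief propagation (BP) converge, for all initializations in a certain set and all totally asynchronous schedulings, exactly when a semi-definite program (SDP) has a negative value. This paper strengthens their result for scalar pairwise models on connected loopy graphs. First, we determine exactly the initializations from which, under every scheduling, the messages stay Gaussian and the variances reach their usual limit. Second, when the spectral radius ϱ of the infinite computation tree differs from one, we give both directions of the condition a finite-time form that does not depend on the size of the graph. In particular, if ϱ > 1, no initialization and no scheduling keeps the messages Gaussian for π/arccos(1/ϱ) rounds, and this bound is sharp. Third, up to a relative tolerance ε in ϱ, we replace the SDP by O(log(1/ε)) linear systems, whatever the graph. Hence, for ϱ ≠ 1, a randomized algorithm decides convergence and approximates the limiting variances when they exist. Its number of arithmetic operations is linear in the number of edges, up to a factor polylogarithmic in the number of variables and in the reciprocals of the weakest normalized coupling, of |1 − ϱ|, and of the error allowed.**

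***Index Terms*—Asynchronous scheduling, computation tree, convergence, Gaussian belief propagation, M-matrix, Newton's method.**

## I. Introduction

Many estimation problems call for the marginals of a Gaussian distribution with a large, sparse precision matrix. Gaussian belief propagation (BP) approximates them by exchanging messages along the edges of the associated graph. When it converges on a loopy graph, it returns exact means and approximate variances [2]. The variance recursion does not involve the means, so its convergence is the first thing to settle.

Malioutov, Johnson and Willsky [3] related this question to the spectral radius $\varrho$ of the infinite computation tree. From zero initialization, the variances converge if $\varrho<1$, and BP becomes ill-posed if $\varrho>1$. Su and Wu [1, Theorems 4 and 5] found a necessary and sufficient condition. The variances converge for all initializations in a set $\mathcal A$ and all totally asynchronous schedulings if and only if a convex set $\mathcal S$ is nonempty, and this can be checked by a semi-definite program (SDP).

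Later work treated the means and damping [4], other pairwise factorizations [5], vector-valued linear models [6], and distributed checks of sufficient conditions [7]. Garza-Vargas and Kulkarni [8] gave a finite min–max formula for the spectral radius of a universal covering tree. Recently, Watanabe [9] studied the number and geometry of the fixed points through the spectral theory of that tree.

The theorem of [1] leaves three questions open. It does not say which initializations outside $\mathcal A$ also work. It does not say how long convergence or failure takes. Finally, verification is expensive. For $N$ variables and $m$ directed edges, [1, Remark 2] quotes a cost of $O(m^4)$ for the SDP, and does not establish that even its distributed version is cheaper than an $O(N^3)$ matrix inversion.

This paper addresses all three for scalar pairwise models on connected loopy graphs.

- Theorem 1 gives finite-time bounds for $\varrho\ne1$. They hold for every totally asynchronous scheduling and do not depend on $N$. The convergence exponent and the failure time cannot be improved in general.
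- Theorem 2 gives a necessary and sufficient condition on each individual initialization, and so identifies the largest set that can replace $\mathcal A$. It includes the case $\varrho=1$.
- Theorems 3 and 4 give the largest gain. Up to a tolerance $\epsilon$ in $\varrho$, the condition reduces to $O(\log(1/\epsilon))$ linear systems. For $\varrho\neq1$, a randomized algorithm then decides it in $m$ times a polylogarithmic number of arithmetic operations.

The test uses Newton's method for monotone systems [10]–[13] and the linear solver of [14]. Section VI explains what is taken from these works and what is added.

Section II fixes the model, and Section III analyzes the updating function. Section IV proves the finite-time bounds. Section V gives the exact condition and the fast test. Sections VI and VII contain comparisons and examples, and Section VIII concludes.

Vector inequalities and maxima are taken entrywise. The $n$-th iterate of a map $\mathbf f$ is $\mathbf f^{(n)}$, and $\mathbf 1$ is the all-ones vector.

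## II. Gaussian Belief Propagation

Let $\mathbf P=(p_{ij})\succ0$ be an $N\times N$ precision matrix. Let $\mathcal E=\{(i,j):i\ne j,\ p_{ij}\ne0\}$ and $m=|\mathcal E|$, and let $\mathcal N(i)$ be the set of neighbors of $i$. Throughout, the graph is connected and contains a loop.

The message precisions and belief variances are

$$v_{i\to j}(t+1)=-\frac{p_{ij}^2}{p_{ii}+\sum_{k\in\mathcal N(i)\setminus j}v_{k\to i}(\tau_{k\to i}(t))},\qquad t\in\mathcal T_{i\to j},\tag{1}$$

$$\sigma_i^2(t)=\frac1{p_{ii}+\sum_{k\in\mathcal N(i)}v_{k\to i}(t)}.\tag{2}$$

At times outside $\mathcal T_{i\to j}$, the message keeps its value.

A *scheduling* always means a totally asynchronous one [15]: every $\mathcal T_{i\to j}$ is infinite, $0\le\tau_{k\to i}(t)\le t$, and $\tau_{k\to i}(t)\to\infty$. It is *delay-free* if $\tau_{k\to i}(t)=t$ always. It is *synchronous* if, in addition, every message is updated at every time.

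A run is *Gaussian* as long as every denominator used in (1) is positive. Otherwise the integral defining the message diverges, and the run fails.

The edges $(k,i)$ with $k\in\mathcal N(i)\setminus j$ are called the *inputs* of $(i,j)$.

*Definition 1 (Rounds):* Initial values have depth $0$. A computed value has depth one more than the least depth of the values it reads, or depth $\infty$ if its edge has no inputs. The number of rounds $n(t)$ is the least depth of the values held at time $t$.

For the synchronous scheduling, $n(t)=t$. For every scheduling, $n(t)\to\infty$. Indeed, once all values read have depth at least $n$, one more update of each edge gives depth at least $n+1$ from then on.

For $e=(i,j)$, put

$$x_e=-\frac{v_{i\to j}}{p_{jj}},\qquad r_e=\frac{|p_{ij}|}{\sqrt{p_{ii}p_{jj}}}\in(0,1),\qquad a_e=r_e^2 .$$

Let $\mathbf B$ be the $0$–$1$ matrix for which $[\mathbf B\mathbf x]_e$ is the sum of $\mathbf x$ over the inputs of $e$. Define

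$$d_e(\mathbf x)=1-[\mathbf B\mathbf x]_e,\qquad f_e(\mathbf x)=\frac{a_e}{d_e(\mathbf x)},\qquad c_i(\mathbf x)=1-\sum_{k\in\mathcal N(i)}x_{(k,i)},\tag{3}$$

and let $\mathcal D=\{\mathbf x:d_e(\mathbf x)>0\text{ for all }e\}$. An update of $e$ applies $f_e$, and $\sigma_i^2(t)=1/(p_{ii}c_i(\mathbf x(t)))$. We write $\mathbf w=\mathbf x(0)$. Nonnegative initial precisions correspond to $\mathbf w\le\mathbf 0$.

In these variables, the condition of [1] is that

$$\mathcal S=\{\mathbf s\in\mathcal D:\ \mathbf f(\mathbf s)\le\mathbf s,\ c_i(\mathbf s)>0\text{ for all }i\}$$

is nonempty.

## III. Analysis of the Updating Function

### A. Certificates and the Threshold

*Definition 2:* For $\mu>0$, a *$\mu$-certificate* is a vector $\mathbf s\in\mathcal D$ with $\mathbf f(\mathbf s)\le\mu^2\mathbf s$. For an initialization $\mathbf w$, let

$$\varrho(\mathbf w)=\inf\{\mu:\text{some }\mu\text{-certificate satisfies }\mathbf s\ge\mathbf w\},\tag{4}$$

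with $\inf\emptyset=\infty$. Put $\varrho=\varrho(\mathbf 0)$.

A certificate can be checked in $O(m)$ operations. Certificates are positive, so $\varrho(\mathbf w)\ge\varrho$, with equality when $\mathbf w\le\mathbf0$.

Let $\mathbb T$ be the infinite computation tree, that is, the universal cover of the graph. Let $\mathbf R$ be its adjacency operator with weights $r_e$.

For $e=(i,j)$, cut a copy of $\{i,j\}$ in $\mathbb T$ and keep the side containing the copy of $i$, taken as the root. Let $\mathbb T_{e,n}$ consist of levels $0,\dots,n$ of this side. Label the root by $e$, and every other vertex by the edge directed from it to its parent.

For $\mathbf y\in\mathcal D$, let $\mathbf D_{\mathbf y}$ be the diagonal matrix on $\mathbb T_{e,n}$ with entry $d_{e'}(\mathbf y)$ at a level-$n$ vertex labeled $e'$, and entry $1$ elsewhere. Apply Gaussian elimination to $\mathbf D_{\mathbf y}-\sqrt\lambda\,\mathbf R$, restricted to $\mathbb T_{e,n}$, starting from level $n$. By (3), the pivot at a level-$l$ vertex labeled $e'$ is

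$$d_{e'}\big((\lambda\mathbf f)^{(n-l)}(\mathbf y)\big).\tag{5}$$

The next proposition collects facts that are essentially known from [1], [3]. We include a proof because we need them for arbitrary symmetric weights $r_e>0$, without positive definiteness of $\mathbf P$.

*Proposition 1:* For such weights, the following hold.

P1) The set $\mathcal D$ is convex, and $\mathbf x\le\mathbf y\in\mathcal D$ implies $\mathbf x\in\mathcal D$. On $\mathcal D$, $f_e$ is a positive, strictly increasing and strictly convex function of $[\mathbf B\mathbf x]_e$.

P2) $\varrho=\|\mathbf R\|$. In particular, $r_{\max}\le\varrho\le Nr_{\max}$.

P3) If $0<\lambda\le\varrho^{-2}$, then $(\lambda\mathbf f)^{(n)}(\mathbf0)$ increases to a fixed point $\mathbf x^{[\lambda]}\in\mathcal D$ of $\lambda\mathbf f$. It satisfies $\lambda\mathbf a\le\mathbf x^{[\lambda]}\le\mathbf1$ and lies below every $\mathbf s\in\mathcal D$ with $\lambda\mathbf f(\mathbf s)\le\mathbf s$.

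P4) If $0<\lambda<\varrho^{-2}$ and $o\in\mathbb T$ is a copy of $i$, then

$$\frac1{c_i(\mathbf x^{[\lambda]})}=[(\mathbf I-\lambda\mathbf R^2)^{-1}]_{oo}\in\Big[1,\frac1{1-\lambda\varrho^2}\Big].\tag{6}$$

*Proof:* P1) follows from (3). It implies that the iterates of $\lambda\mathbf f$ from $\mathbf0$ increase, and stay below any $\mathbf s\in\mathcal D$ with $\lambda\mathbf f(\mathbf s)\le\mathbf s$.

If a $\mu$-certificate exists, (5) therefore gives $\mathbf I-\mathbf R/\mu\succ0$ on every $\mathbb T_{e,n}$. As $\mathbb T$ is infinite, each of its finite subtrees lies in a copy of some $\mathbb T_{e,n}$. As $\mathbb T$ is bipartite, it follows that $\|\mathbf R\|\le\mu$.

Conversely, let $\lambda\|\mathbf R\|^2<1$. Every pivot of $\mathbf I-\sqrt\lambda\,\mathbf R$ is then at least $1-\sqrt\lambda\|\mathbf R\|$. So the iterates from $\mathbf 0$ converge to a fixed point in $\mathcal D$, which is a $\lambda^{-1/2}$-certificate. This proves P2).

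For the same $\lambda$, elimination on the ball of radius $n$ around $o$ ends with the pivot $c_i((\lambda\mathbf f)^{(n)}(\mathbf0))$. Its reciprocal is the weighted sum of the closed walks at $o$ inside the ball. All these walks have even length, so letting $n\to\infty$ gives (6). In particular $c_i(\mathbf x^{[\lambda]})>0$ for all $i$, and hence $\mathbf x^{[\lambda]}\le\mathbf1$.

Finally, $d_e(\mathbf x^{[\lambda]})=\lambda a_e/x_e^{[\lambda]}\ge\lambda a_e$. A limit point as $\lambda\uparrow\varrho^{-2}$ is thus a fixed point in $\mathcal D$ bounded by $\mathbf1$. This gives P3) at $\lambda=\varrho^{-2}$. ■

When $\varrho\le1$, write $\mathbf x^*=\mathbf x^{[1]}$. Proposition 1 gives

$$\varrho<1\ \Longrightarrow\ \mathcal S\ne\emptyset\ \Longrightarrow\ \varrho\le1 .\tag{7}$$

If $\mathcal S\neq\emptyset$, then $c_i(\mathbf x^*)>0$ by P3), and the limiting variances of [1] are $\sigma_{i,*}^2=1/(p_{ii}c_i(\mathbf x^*))$.

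### B. Bounds on the Iterates

*Lemma 1:* Consider any scheduling and a time $t$ with $n(t)\ge n\ge1$.

1) If the run reaches time $t$ in Gaussian form, then $\mathbf f^{(l)}(\mathbf0)\in\mathcal D$ for $0\le l\le n-2$, and $\mathbf x(t)\ge\mathbf f^{(n-1)}(\mathbf0)$.

2) If $\mathbf w\le\mathbf s$ for a $1$-certificate $\mathbf s$, then the run is Gaussian forever, and $\mathbf x(t)\le\mathbf f^{(n)}(\mathbf s)$.

*Proof:* For 1), we show by induction on $l\le n$ that a value of depth at least $l$ on an edge $e$ is at least $f_e^{(l-1)}(\mathbf0)$. For $l=1$, this holds because computed values are positive.

If $l<n$, every edge $e$ has a value of depth at least $l+1$. Any such value was computed from values of depth at least $l$. Its denominator is therefore positive and at most $d_e(\mathbf f^{(l-1)}(\mathbf0))$. This gives both $\mathbf f^{(l-1)}(\mathbf0)\in\mathcal D$ and the next step of the induction.

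For 2), P1) keeps all values below $\mathbf s$. The same induction shows that a value of depth at least $l$ on $e$ is at most $f^{(l)}_e(\mathbf s)$. ■

The next lemma turns a finite stretch of Gaussian iterates into a certificate.

*Lemma 2:* Let $n\ge3$. Let $\mathbf y_1,\dots,\mathbf y_{n-1}\in\mathcal D$ be nonnegative, with $\mathbf y_{l+1}\ge\mathbf f(\mathbf y_l)$ for $l\le n-2$. Then the convex combination

$$\bar{\mathbf y}=\frac2n\sum_{l=1}^{n-1}\sin^2\!\Big(\frac{\pi l}n\Big)\mathbf y_l$$

lies in $\mathcal D$ and satisfies $\cos^2(\pi/n)\,\mathbf f(\bar{\mathbf y})<\bar{\mathbf y}$.

*Proof:* Put $b_l=\sqrt{2/n}\,\sin(\pi l/n)$. Then $\sum_{l=1}^{n-1} b_l^2=1$ and $\sum_{l=1}^{n-2}b_lb_{l+1}=\cos(\pi/n)$. Since $d_e$ is affine and $d_e(\mathbf y_{n-1})>0$,

$$\bar y_e\,d_e(\bar{\mathbf y})>\Big(\sum_{l=1}^{n-2}\frac{b_{l+1}^2\,a_e}{d_e(\mathbf y_l)}\Big)\Big(\sum_{l=1}^{n-2}b_l^2\,d_e(\mathbf y_l)\Big)\ge a_e\cos^2\frac\pi n .$$

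The last step is the Cauchy–Schwarz inequality. ■

*Lemma 3:* Let $\mathbf s$ be a $\mu$-certificate with $\mu=1/\cosh\alpha$ and $\alpha>0$. Then, for $n\ge1$,

$$\mathbf f^{(n)}(\mathbf0)\ge\tanh^2(n\alpha)\,\mathbf f^{(n+1)}(\mathbf s).$$

*Proof:* See Appendix A. ■

### C. The Worst Scheduling

Define the *envelope* of an initialization $\mathbf w$ by

$$\mathbf z(0)=\mathbf w,\qquad\mathbf z(t+1)=\max\{\mathbf w,\mathbf f(\mathbf z(t))\},\tag{8}$$

for as long as $\mathbf z(t)\in\mathcal D$. It is nondecreasing by P1).

*Lemma 4:* Suppose that $\mathbf z(T)$ is defined. Then every run from $\mathbf w$ reaches time $T$ in Gaussian form, with $\mathbf x(t)\le\mathbf z(t)$ for $t\le T$. Equality holds for a delay-free scheduling that is synchronous from time $T$ on.

*Proof:* The first claim follows by induction, since the values read at time $t$ are bounded by $\mathbf z(t)$.

For equality, at each time $t<T$ update exactly the edges with $f_e(\mathbf z(t))\ge w_e$. Since $f_e(\mathbf z(t))$ is nondecreasing, an edge that is skipped has never been updated, and still holds $w_e$. ■

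## IV. Finite-Time Form of the Convergence Condition

*Theorem 1:* Let $\mathbf w$ be any initialization.

1) Suppose $\varrho(\mathbf w)<1$, and let $\alpha=\operatorname{arccosh}(1/\varrho(\mathbf w))$. Under every scheduling the run is Gaussian. Whenever $n(t)\ge n+1\ge2$, we have, for all $e$ and $i$,

$$\tanh^2(n\alpha)\le\frac{x_e(t)}{x_e^*}\le\coth^2(n\alpha),\tag{9}$$

$$\left|\frac{\sigma_{i,*}^2}{\sigma_i^2(t)}-1\right|\le\frac1{\sinh^2\alpha\,\sinh^2(n\alpha)}.\tag{10}$$

2) Suppose $\varrho>1$. Under every scheduling, a run that reaches time $t$ in Gaussian form has

$$n(t)<\frac{\pi}{\arccos(1/\varrho)}.\tag{11}$$

3) Suppose $\varrho(\mathbf w)>1$, and let $n\ge3$ satisfy $\varrho(\mathbf w)\cos(\pi/n)\ge1$. Under some delay-free scheduling, the run fails within its first $n$ time steps.

*Proof:* 1) Take a $\mu$-certificate $\mathbf s\ge\mathbf w$ with $\mu<1$. By Lemma 1 and P3), both $\mathbf x(t)$ and $\mathbf x^*$ lie between $\mathbf f^{(n)}(\mathbf0)$ and $\mathbf f^{(n+1)}(\mathbf s)$. Applying Lemma 3 and letting $\mu\downarrow\varrho(\mathbf w)$ gives (9).

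By (9), $|x_e(t)-x_e^*|\le x_e^*/\sinh^2(n\alpha)$. Summing over the edges into $i$ gives

$$|c_i(\mathbf x(t))-c_i(\mathbf x^*)|\le\frac{1-c_i(\mathbf x^*)}{\sinh^2(n\alpha)} .$$

By (6), $(1-c_i(\mathbf x^*))/c_i(\mathbf x^*)\le\varrho^2/(1-\varrho^2)\le1/\sinh^2\alpha$. This proves (10).

2) The right side of (11) exceeds $2$, so assume $n=n(t)\ge3$. By Lemma 1, the vectors $\mathbf y_l=\mathbf f^{(l-1)}(\mathbf0)$, $1\le l\le n-1$, satisfy the hypotheses of Lemma 2. Hence $\varrho\cos(\pi/n)<1$, which is (11).

3) Suppose $\mathbf z(0),\dots,\mathbf z(n-1)$ all lie in $\mathcal D$. Lemma 2 applies to $\mathbf y_l=\mathbf z(l)$, and its average satisfies $\bar{\mathbf y}\ge\mathbf w$. Then $\varrho(\mathbf w)\cos(\pi/n)<1$, a contradiction. So $\mathbf z(T)\notin\mathcal D$ for some $T\le n-1$, and the scheduling of Lemma 4 fails at time $T$. ■

Example 1 shows that the exponent $2\alpha$ in (9) is attained, and that (11) is best possible for every $\varrho>1$.

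## V. Necessary and Sufficient Condition for the Belief Variances

### A. Convergence Condition for a Given Initialization

Call a nonempty set $\mathcal F\subseteq\mathcal E$ *closed* if it contains all inputs of its members. On a closed set, $\mathbf f$ depends only on the coordinates in that set.

Suppose $\mathcal S\ne\emptyset$. Let $\mathcal A^*$ be the set of initializations $\mathbf w$ whose envelope has the following two properties.

A1) $\mathbf z(t)\in\mathcal D$ for all $t$.

A2) If $\mathbf z(t)=\mathbf f(\mathbf z(t))$ on a closed set $\mathcal F$ at some finite time $t$, then $\mathbf z(t)=\mathbf x^*$ on $\mathcal F$.

*Theorem 2:* Let $\mathcal S\neq\emptyset$. The run from $\mathbf w$ stays Gaussian and has $\sigma_i^2(t)\to\sigma_{i,*}^2$ for all $i$, under every scheduling, if and only if $\mathbf w\in\mathcal A^*$. The same equivalence holds when only delay-free schedulings are considered.

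*Proof:*

*Sufficient Condition:* Fix $\mathbf w\in\mathcal A^*$ and a scheduling. By A1) and Lemma 4, the run is Gaussian. By Lemma 1, $\liminf\mathbf x(t)\ge\mathbf x^*$.

Let $\mathcal E'$ be the closed set of edges that are inputs of some edge. It suffices to prove $\mathbf x(t)\to\mathbf x^*$ on $\mathcal E'$. The other messages and the variances then converge by continuity. We restrict all vectors to $\mathcal E'$.

For $t\ge1$ the envelope is positive, so A1) gives $\mathbf z(t)<\mathbf1$. Thus $\mathbf z(t)$ increases to a limit $\mathbf z$. Moreover, $d_e(\mathbf z(t))\ge a_e/z_e(t+1)\ge a_e$. Hence $d_e(\mathbf z)>0$ and $\mathbf f(\mathbf z)\le\mathbf z$ on $\mathcal E'$. Monotonicity then gives $\mathbf z\ge\mathbf x^*$.

We claim that if $z_e>x_e^*$, every value of depth at least $m$ on $e$ is strictly below $z_e$. Suppose instead that such a value equals $z_e$ at time $t$.

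All values are bounded by $\mathbf z$, and $\mathbf f(\mathbf z)\le\mathbf z$. By strict monotonicity, a computed value on an edge $e'$ can equal $z_{e'}$ only if $f_{e'}(\mathbf z)=z_{e'}$ and all the values it read equal the corresponding entries of $\mathbf z$.

Let $\mathcal F$ be the smallest closed set containing $e$. Each member of $\mathcal F$ is reached from $e$ through at most $m-1$ inputs. So each $e'\in\mathcal F$ has held a computed value equal to $z_{e'}$ by time $t$. Lemma 4 now gives $\mathbf z(t)=\mathbf z=\mathbf f(\mathbf z(t))$ on $\mathcal F$. This contradicts A2) and proves the claim.

Choose $t_1$ with $n(t)\ge m$ for all $t\ge t_1$. Choose $t_2\ge t_1$ so that all reads from time $t_2$ on refer to times at least $t_1$. By the claim, there is $\theta\in[0,1)$ with

$$\mathbf x(t)\le\mathbf s_\theta:=(1-\theta)\mathbf x^*+\theta\mathbf z\tag{12}$$

for the finitely many $t\in[t_1,t_2]$. Convexity gives $\mathbf f(\mathbf s_\theta)\le\mathbf s_\theta$, so (12) holds for all $t\ge t_1$.

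Let $\mathbf u=\limsup\mathbf x(t)$. Every edge is updated infinitely often and the reading times tend to infinity, so $\mathbf u\le\mathbf f(\mathbf u)$. Take the least $\theta\in[0,1)$ with $\mathbf u\le\mathbf s_\theta$, and suppose $\theta>0$. Then $u_e=[\mathbf s_\theta]_e>x_e^*$ for some $e$.

If $[\mathbf B\mathbf z]_e=[\mathbf B\mathbf x^*]_e$, then $u_e\le f_e(\mathbf z)=x_e^*$, which is impossible. Otherwise strict convexity gives

$$u_e\le f_e(\mathbf s_\theta)<(1-\theta)x_e^*+\theta f_e(\mathbf z)\le u_e ,$$

which is also impossible. Therefore $\theta=0$, and $\mathbf x(t)\to\mathbf x^*$.

*Necessary Condition:* If A1) fails, the delay-free scheduling of Lemma 4 loses the Gaussian form.

Suppose A2) fails for a closed set $\mathcal F$ at time $T$. Under the scheduling of Lemma 4, the messages on $\mathcal F$ equal $\mathbf z(T)$ from time $T$ on. If the run stays Gaussian, Lemma 1 gives $\liminf\mathbf x(t)\ge\mathbf x^*$, and the inequality must be strict on some $(i,j)\in\mathcal F$. Then $\limsup c_j(\mathbf x(t))<c_j(\mathbf x^*)$, so $\sigma_j^2(t)$ does not tend to $\sigma_{j,*}^2$. ■

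### B. Verification Using Linear Systems

Let $\mathbf J(\mathbf x)=\operatorname{diag}(a_e/d_e(\mathbf x)^2)\,\mathbf B$ be the Jacobian of $\mathbf f$, and let

$$\mathbf L(\mathbf x,\mathbf y)=\mathbf f(\mathbf x)+\mathbf J(\mathbf x)(\mathbf y-\mathbf x).$$

By convexity, $\mathbf L(\mathbf x,\mathbf y)\le\mathbf f(\mathbf y)$ for $\mathbf x,\mathbf y\in\mathcal D$.

Lemma 2 builds a certificate from $n$ BP steps with a loss of order $n^{-2}$. The next lemma builds one from $K$ Newton steps, and its loss can be made of order $K2^{-K}$.

*Lemma 5:* Let $0<\beta<1$ and $K\ge1$. Let $\mathbf0=\mathbf y_0\le\mathbf y_1\le\dots\le\mathbf y_K$ lie in $\mathcal D$ and satisfy $\mathbf y_{l+1}\ge\beta\mathbf L(\mathbf y_l,\mathbf y_{l+1})$ for $l<K$. Put $\omega_l=\beta^{2^{l+1}-1}$ and

$$\bar{\mathbf y}=\sum_{l=0}^{K-1}\omega_l(\mathbf y_{l+1}-\mathbf y_l).\tag{13}$$

Then $\bar{\mathbf y}\le\mathbf y_K$ and $\beta(\beta-\omega_K)\,\mathbf f(\bar{\mathbf y})\le\bar{\mathbf y}$.

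*Proof:* See Appendix B. ■

For a tolerance $0<\eta\le1/4$, set

$$\beta=1-\eta,\qquad K=\Big\lceil\log_2\Big(\frac1\eta\ln\frac1\eta\Big)\Big\rceil,\qquad\gamma=\frac{\eta\,a_{\min}}{2K}.\tag{14}$$

**Test($\eta$).** Start from $\mathbf y_0=\mathbf0$. For $l=0,\dots,K-1$, do the following.

1. With $\mathbf H_l=\mathbf I-\beta\mathbf J(\mathbf y_l)$, find any $\mathbf y_{l+1}$ that solves
$$\mathbf H_l(\mathbf y_{l+1}-\mathbf y_l)=\beta\mathbf f(\mathbf y_l)-\mathbf y_l+(l+\tfrac12)\gamma\mathbf1\tag{15}$$
with residual at most $\gamma/2$ in absolute value in every entry.
2. Reject if no such vector exists, if $\mathbf y_{l+1}\not\ge\mathbf y_l$, or if $\mathbf y_{l+1}\notin\mathcal D$.

If no step rejects, accept and return the vector $\bar{\mathbf y}$ of (13).

*Theorem 3:* For arbitrary symmetric weights $r_e>0$, and any choice of the approximate solutions, the following hold.

1) If Test($\eta$) accepts, then $\bar{\mathbf y}$ is a $(1-3\eta)^{-1/2}$-certificate.

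2) If $\varrho\le1$, then Test($\eta$) accepts, and $\mathbf x^{[1-3\eta]}\le\bar{\mathbf y}\le\mathbf x^*$. Moreover, at each step, $\mathbf0\le\mathbf y_l\le\mathbf x^*$ and $\mathbf H_l$ has a nonnegative inverse with

$$\|\mathbf H_l^{-1}\|_\infty\le\frac2{\eta\,a_{\min}}.\tag{16}$$

In particular, $\varrho\le1$ if and only if the test accepts for every $\eta$.

*Proof:* Define

$$\mathbf q_l=\mathbf y_{l+1}-\beta\mathbf L(\mathbf y_l,\mathbf y_{l+1})=\mathbf H_l(\mathbf y_{l+1}-\mathbf y_l)+\mathbf y_l-\beta\mathbf f(\mathbf y_l).$$

The residual requirement in (15) says exactly that

$$l\gamma\mathbf1\le\mathbf q_l\le(l+1)\gamma\mathbf1.\tag{17}$$

1) Since $\mathbf q_l\ge\mathbf0$, Lemma 5 applies. By (14), $\omega_K\le e^{-\eta2^K}\le\eta$. Hence $\beta(\beta-\omega_K)\ge(1-\eta)(1-2\eta)\ge1-3\eta$.

2) We show by induction that

$$\mathbf0\le\mathbf y_l\le\mathbf x^*,\qquad\mathbf y_l\le\beta\mathbf f(\mathbf y_l)+l\gamma\mathbf1 .\tag{18}$$

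This holds for $l=0$. Assume it for some $l<K$. Convexity gives $\mathbf J(\mathbf y_l)(\mathbf x^*-\mathbf y_l)\le\mathbf x^*-\mathbf f(\mathbf y_l)$. Also $\eta\mathbf x^*\ge2K\gamma\mathbf1$ by P3). Therefore

$$\mathbf H_l(\mathbf x^*-\mathbf y_l)\ge\eta\mathbf x^*+\beta\mathbf f(\mathbf y_l)-\mathbf y_l\ge K\gamma\mathbf1.\tag{19}$$

So $\mathbf x^*-\mathbf y_l$ is positive, and the nonnegative matrix $\beta\mathbf J(\mathbf y_l)$ maps it to a strictly smaller vector. That matrix thus has spectral radius below one, and $\mathbf H_l^{-1}\ge0$. Applying $\mathbf H_l^{-1}$ to (19) and using $\mathbf x^*\le\mathbf1$ gives (16).

In particular, (15) is solvable. For any admissible $\mathbf y_{l+1}$, (17)–(19) give

$$\mathbf H_l(\mathbf y_{l+1}-\mathbf y_l)=\beta\mathbf f(\mathbf y_l)-\mathbf y_l+\mathbf q_l\ge\mathbf0,\qquad\mathbf H_l(\mathbf x^*-\mathbf y_{l+1})\ge\eta\mathbf x^*-\mathbf q_l\ge\mathbf0 .$$

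Hence $\mathbf y_l\le\mathbf y_{l+1}\le\mathbf x^*$, and the step does not reject. Convexity gives $\mathbf y_{l+1}\le\beta\mathbf f(\mathbf y_{l+1})+\mathbf q_l$, which completes the induction.

Finally, $\bar{\mathbf y}\le\mathbf y_K\le\mathbf x^*$. The lower bound on $\bar{\mathbf y}$ follows from 1) and P3). ■

### C. Cost of the Verification

We count arithmetic operations on real numbers, and use the following result.

*M-matrix solver (Ahmadinejad, Jambulapati, Saberi and Sidford [14]):* Let $\mathbf M$ be a nonnegative $n\times n$ matrix with $n'$ nonzero entries and spectral radius below one. Let $\kappa$ be a given bound on the $1$- and $\infty$-norms of $\mathbf M$ and $(\mathbf I-\mathbf M)^{-1}$. Given $\mathbf b$ and $\delta\in(0,1)$, a randomized algorithm finds, with high probability, a vector $\boldsymbol\xi$ with $\|(\mathbf I-\mathbf M)\boldsymbol\xi-\mathbf b\|_2\le\delta\|\mathbf b\|_2$. It uses $(n+n')\operatorname{polylog}(n\kappa/\delta)$ operations.

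*Theorem 4:* Let $\epsilon,\delta\in(0,1)$ and $g=\min\{1,|1-\varrho|\}$. There are randomized algorithms that do the following, each with probability at least $1-1/N$ and without knowing $g$.

1) Compute $\hat\varrho\in[\varrho,(1+\epsilon)\varrho]$, together with a $\hat\varrho$-certificate, in $m\operatorname{polylog}\big(N/(r_{\min}\epsilon)\big)$ operations.

2) If $\varrho\ne1$, decide whether $\mathcal S\ne\emptyset$ in $m\operatorname{polylog}\big(N/(r_{\min}g)\big)$ operations.

3) If $\varrho<1$, compute numbers $\hat\sigma_i^2\in[(1-\delta)\sigma_{i,*}^2,\ \sigma_{i,*}^2]$ for all $i$ in $m\operatorname{polylog}\big(N/(r_{\min}g\delta)\big)$ operations.

*Proof:* We first implement Test($\eta$), assuming for the moment that $\varrho\le1$.

The matrix $\mathbf B$ may have many more than $m$ nonzero entries, so we enlarge the system (15). Its unknown is $\boldsymbol\Delta=\mathbf y_{l+1}-\mathbf y_l$. At each node, order the incoming edges, and add variables for the prefix sums and suffix sums of $\boldsymbol\Delta$ over them. Each such sum is the preceding one plus one entry of $\boldsymbol\Delta$. Each $[\mathbf B\boldsymbol\Delta]_e$ is one prefix sum plus one suffix sum, where empty sums are zero.

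The enlarged system has dimension $3m$ and matrix $\mathbf I-\mathbf M$, where

$$\mathbf M=\begin{bmatrix}\mathbf0&\mathbf M_{12}\\\mathbf M_{21}&\mathbf U\end{bmatrix}\ge0$$

has at most two nonzero entries in each row. Here $\mathbf V=(\mathbf I-\mathbf U)^{-1}$ is a $0$–$1$ matrix, and $\mathbf I-\mathbf M_{12}\mathbf V\mathbf M_{21}=\mathbf H_l$. The entries of $\mathbf M$ are at most $1/a_{\min}$, since $a_e/d_e^2=f_e^2/a_e$ and $\mathbf f(\mathbf y_l)\le\mathbf x^*\le\mathbf1$. Moreover,

$$(\mathbf I-\mathbf M)^{-1}=\begin{bmatrix}\mathbf H_l^{-1}&\mathbf H_l^{-1}\mathbf M_{12}\mathbf V\\\mathbf V\mathbf M_{21}\mathbf H_l^{-1}&\mathbf V+\mathbf V\mathbf M_{21}\mathbf H_l^{-1}\mathbf M_{12}\mathbf V\end{bmatrix}\ge0 .$$

So $\mathbf M$ has spectral radius below one. By (16), $\kappa$ can be taken to be a fixed polynomial in $m/(\eta a_{\min})$.

A residual $(\boldsymbol\zeta_1,\boldsymbol\zeta_2)$ in the enlarged system gives the residual $\boldsymbol\zeta_1+\mathbf M_{12}\mathbf V\boldsymbol\zeta_2$ in (15). The right side of (15) has entries of size at most $2$. An inverse-polynomial solver accuracy therefore suffices. The residual is checked in $O(m)$ operations, so logarithmically many repetitions make the failure probability inverse-polynomially small.

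For general $\varrho$, we run the solver with the same operation budget, and reject if no output passes the check. Test($\eta$) then costs $m\operatorname{polylog}(m/(\eta a_{\min}))$ operations. Acceptance always yields a valid certificate. Rejection implies $\varrho>1$ unless the solver has failed.

1) Put $\eta=\epsilon/12$. Apply the test to the weights $r_e/\mu$, whose threshold is $\varrho/\mu$. Start from $\mu_-=r_{\max}\le\varrho$ and $\mu_+=Nr_{\max}$, at which the test accepts by P2). Bisect, moving $\mu_+$ on acceptance and $\mu_-$ on rejection.

After $O(\log(N/\epsilon))$ tests, $\mu_+\le(1+\epsilon/3)\mu_-$. The test at $\mu_+$ supplies a certificate for $\hat\varrho=\mu_+(1-3\eta)^{-1/2}$, and

$$\varrho\le\hat\varrho\le(1+\epsilon/3)^2\varrho\le(1+\epsilon)\varrho .$$

We choose the repetitions so that the total failure probability is at most $\epsilon/N$.

2) Run 1) with $\epsilon=1/4,1/8,\dots$, and stop when $\hat\varrho\le1-\epsilon$ or $\hat\varrho>1+\epsilon$. The first outcome gives $\varrho<1$ and the second gives $\varrho>1$, so (7) decides the question. The procedure stops at the latest when $\epsilon\le g/2$. Its final tolerance $\epsilon_0$ is therefore at least $g/4$. The failure probabilities sum to at most $1/(2N)$.

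3) When $\varrho<1$, step 2) ends with $\epsilon_0\le1-\varrho$. Run Test($\eta$) on the original weights with $3\eta=\delta\epsilon_0$ and failure probability at most $1/(2N)$. Return $\hat\sigma_i^2=1/(p_{ii}c_i(\bar{\mathbf y}))$. By Theorem 3, (6) and the spectral theorem,

$$1\ge\frac{\hat\sigma_i^2}{\sigma_{i,*}^2}\ge\min_{0\le s\le\varrho^2}\frac{1-s}{1-(1-3\eta)s}\ge1-\frac{3\eta}{1-\varrho}\ge1-\delta .\qquad■$$

*Remark 1:* Like a numerical solution of the SDP, the test has a tolerance. We do not claim an algorithm that recognizes the exact equality $\varrho=1$.

## VI. Relationship With Existing Conditions and Methods

*The initialization set.* Let $\varrho<1$. The set $\mathcal A$ of [1] then consists of the $\mathbf w$ lying below some $\mathbf s\in\mathcal D$ with $\mathbf f(\mathbf s)<\mathbf s$. Theorems 1 and 2 give

$$\mathcal A=\{\mathbf w:\varrho(\mathbf w)<1\}\subseteq\mathcal A^*\subseteq\{\mathbf w:\varrho(\mathbf w)\le1\}.\tag{20}$$

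Thus (9) and (10) hold on all of $\mathcal A$.

The function $\sqrt{x_ed_e(\mathbf x)}$ is concave on the positive part of $\mathcal D$, so $1/\varrho(\mathbf w)$ is concave where it is positive. Moving $\mathbf w$ toward $\mathbf0$ then shows that the last set in (20) lies in the closure of $\mathcal A$.

For $\varrho<1$, therefore, only boundary points can be added to $\mathcal A$ if convergence is required under every scheduling, and Theorem 2 says which ones. Both inclusions in (20) can be strict (Example 2).

*The computation tree.* By P2), $\varrho$ is the quantity used in [3] and described variationally in [8]. Theorem 4 approximates it at nearly linear cost, with polylogarithmic dependence on the accuracy.

Two classical devices enter Theorem 1. Lemma 3 applies the Chebyshev bound for conjugate gradients [16] to the tree. The sine weights of Lemma 2 are those used in Alon–Boppana type estimates such as [17].

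*The SDP.* The constraints of the SDP in [1] are second-order cones, so the standard interior-point bound is $O(\sqrt m\log(1/\epsilon))$ linear systems. The count $K$ in (14) does not depend on $m$, and each system is solved at nearly linear cost.

If $r_{\min}$ and $|1-\varrho|$ are at least inverse-polynomial in $N$, the total cost is at most $N^2\operatorname{polylog}N$, even for a dense matrix. In this range, verification is asymptotically cheaper than $O(N^3)$ inversion, which is the comparison left open in [1, Remark 2].

*Newton's method.* Its monotone convergence for positive systems is due to Etessami and Yannakakis [10]. Esparza, Kiefer and Luttenberger [11] described its iterates by derivation trees of bounded Strahler number, and the grouping of words in Appendix B comes from that idea. The doubling of the number of correct series coefficients is treated in [12].

General bounds on the number of steps, such as those in [13], grow with the number of variables. What we add is the explicit certificate (13), which is valid for inexact steps and does not presuppose a fixed point. It gives a step count independent of the model.

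*Distributed tests.* By Lemma 2, BP from zero is itself a distributed test. If all denominators are still positive after $t\ge1$ exchanges, then $\varrho\cos(\pi/(t+2))<1$. It therefore detects $\varrho\ge1+\epsilon$ in about $\pi/\sqrt{2\epsilon}$ exchanges.

This is asymptotically within a factor of two of optimal. Consider a deterministic test in which each node sees only the rows of $\mathbf P$ within distance $t$, and does not know $N$. Suppose all nodes accept on every convergent model, trees included.

Take a cycle of length $n=2t+5$ with unit diagonal and couplings $0<r<1/(2\cos(\pi/n))$. It is positive definite and has $\varrho=2r$. Deleting a node at distance $t+2$ from a given node leaves a positive definite path, and does not change what the given node sees. So all nodes accept on the cycle, although $\varrho$ can be arbitrarily close to $1/\cos(\pi/(2t+5))$. Tests of this kind cannot match the logarithmic dependence on the tolerance in Theorem 3.

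## VII. Numerical Examples

*Example 1 (Sharpness of Theorem 1):* Let $N\ge3$, $p_{ii}=1$, and $p_{ij}=r\in(0,1)$ for $i\ne j$. Then $\mathbf P\succ0$, and $\mathbb T$ is $(N-1)$-regular. So $\varrho=2r\sqrt{N-2}$, which takes every positive value as $N$ and $r$ vary. For equal messages, $y=(N-2)x_e$ follows the map $y\mapsto\varrho^2/(4(1-y))$.

If $\varrho=1/\cosh\alpha<1$, induction gives

$$\frac{f_e^{(n)}(\mathbf0)}{x_e^*}=\frac{1-e^{-2n\alpha}}{1-e^{-2(n+1)\alpha}} .$$

The relative error has order $e^{-2n\alpha}$, as in (9).

If $\varrho=1/\cos\phi$ with $0<\phi<\pi/2$, then, as long as the iterates are defined,

$$d_e(\mathbf f^{(l)}(\mathbf0))=\frac\varrho2\cdot\frac{\sin((l+2)\phi)}{\sin((l+1)\phi)} .$$

This is positive for all $l\le n-2$ whenever $n<\pi/\phi$. Large positive initial precisions make $\mathbf x(1)$ arbitrarily close to $\mathbf0$, and the synchronous run then completes $n$ rounds. Every number of rounds allowed by (11) is thus attained.

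*Example 2 (Boundary initializations):* Take $N=4$ and $r=1/3$ above. Then $\varrho=2\sqrt2/3<1$ and $\mathbf x^*=\frac16\mathbf1$. The vector $\frac13\mathbf1$ is another fixed point, and the only closed set is $\mathcal E$.

Let $w_e=0$ on $(1,2),(2,3),(3,1)$, and $w_e=1/3$ elsewhere. The envelope equals $t/(3t+3)$ on these three edges and $1/3$ elsewhere. It stays in $\mathcal D$ and is never a fixed point, so $\mathbf w\in\mathcal A^*$.

Suppose $\mathbf s\ge\mathbf w$ lies in $\mathcal D$ and $\mathbf f(\mathbf s)<\mathbf s$. Then $\mathbf s$ dominates the envelope, so $\mathbf u=\mathbf s-\frac13\mathbf1\ge\mathbf0$. Since $\mathbf J(\frac13\mathbf1)=\mathbf B$, convexity gives $\mathbf u>\mathbf B\mathbf u$. This fails at the smallest entry of $\mathbf u$, because $\mathbf B$ has row sums $2$. Hence $\mathbf w\notin\mathcal A$.

On the other hand, $\varrho(\frac13\mathbf1)\le1$, but $\frac13\mathbf1$ violates A2).

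*Example 3 (Near the threshold):* Let $\varrho=1+10^{-12}$. On the model of Example 1, BP from zero stays Gaussian for about $2.2\times10^6$ rounds. With $\eta=5\times10^{-13}$, we have $(1-3\eta)\varrho^2>1$ and $K=46$. By Theorem 3, the test rejects after at most $46$ linear systems on every model with this value of $\varrho$, whatever its size.

## VIII. Conclusion

For scalar pairwise models on connected loopy graphs, the convergence theorem of Su and Wu was strengthened in three ways. The largest set of initializations that reach the usual limit under every scheduling was identified. For $\varrho\ne1$, convergence and failure were bounded in time independently of the size of the graph, with a sharp failure time. For $\varrho\ne1$, the SDP was also replaced by a randomized test of nearly linear arithmetic cost, which approximates the limiting variances when they exist. Exact recognition of the threshold $\varrho=1$ at comparable cost is not achieved here.

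## Appendix A: Proof of Lemma 3

Fix $e$ and work on $\mathbb T_{e,n}$, with root $o$ and $\mathbf D=\mathbf D_{\mathbf s}$. The iterates of $\mathbf f/\mu^2$ from $\mathbf s$ stay below $\mathbf s$, so (5) gives $\mathbf D-\mathbf R/\mu\succ0$. The tree is bipartite, so $\mathbf D+\mathbf R/\mu\succ0$ as well. Hence

$$\mathbf Q=\mathbf I-\mathbf D^{-1/2}\mathbf R\mathbf D^{-1/2}$$

has its spectrum in $[1-\mu,1+\mu]$.

Let $\mathbf Q_0$ be the principal submatrix of $\mathbf Q$ on levels $0,\dots,n-1$, where $\mathbf D$ is the identity. By (5),

$$f_e^{(n+1)}(\mathbf s)=a_e[\mathbf Q^{-1}]_{oo},\qquad f_e^{(n)}(\mathbf0)=a_e[\mathbf Q_0^{-1}]_{oo}.$$

Let $T_n$ be the Chebyshev polynomial of degree $n$, and put $\varphi(\xi)=T_n((1-\xi)/\mu)/T_n(1/\mu)$. Then $\varphi(0)=1$, and $|\varphi|\le1/\cosh(n\alpha)$ on the spectrum of $\mathbf Q$.

Let $\boldsymbol\chi$ be the indicator vector of $o$, and put $\mathbf u=\mathbf Q^{-1}(\mathbf I-\varphi(\mathbf Q))\boldsymbol\chi$. This is a polynomial of degree $n-1$ in $\mathbf Q$ applied to $\boldsymbol\chi$, so it is supported on levels $0,\dots,n-1$. Therefore

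$$[\mathbf Q_0^{-1}]_{oo}\ge2u_o-\mathbf u^T\mathbf Q\mathbf u=\boldsymbol\chi^T\mathbf Q^{-1}\big(\mathbf I-\varphi(\mathbf Q)^2\big)\boldsymbol\chi\ge\tanh^2(n\alpha)\,[\mathbf Q^{-1}]_{oo}.\qquad■$$

## Appendix B: Proof of Lemma 5

The increments in (13) are nonnegative and $\omega_l\le1$. Hence $\bar{\mathbf y}\le\mathbf y_K$, and $\bar{\mathbf y}\in\mathcal D$. Note also that $\omega_0=\beta$ and $\omega_l=\beta\omega_{l-1}^2$.

Fix $e$. Put $s_l=[\mathbf B\mathbf y_l]_e$ and $h_l=s_{l+1}-s_l\ge0$, so that $s_0=0$ and $s_K<1$. Then

$$L_e(\mathbf y_l,\mathbf y_{l+1})=a_e\Lambda_l,\qquad\Lambda_l=\frac1{1-s_l}+\frac{h_l}{(1-s_l)^2}.\tag{21}$$

Consider finite words in the letters $0,\dots,K-1$. Give the letter $l$ the weight $h_l$, and give a word the product of the weights of its letters. The empty word has *order* $0$. A nonempty word with largest letter $l$ has order $l$ if that letter occurs once, and order $l+1$ otherwise.

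For $l\le K-1$, a word has order at most $l$ exactly when it has no letter above $l$ and at most one letter equal to $l$. Summing geometric series shows that these words have total weight $\Lambda_l$. With $\Lambda_{-1}=0$, the words of order exactly $l$ have total weight $\Lambda_l-\Lambda_{l-1}$.

Now change the weight of each letter $l$ to $\omega_lh_l$. For a word of order $l$, $\beta$ times its new weight is at most $\omega_l$ times its old weight. There are three cases:

- The word is empty, and $\beta=\omega_0$.
- The word contains the letter $l$, which supplies a factor $\omega_l$.
- The word contains the letter $l-1$ at least twice, and $\beta\omega_{l-1}^2=\omega_l$.

Let $\bar\Lambda$ be the total new weight of the words of order at most $K-1$. Then

$$\beta\bar\Lambda\le\sum_{l=0}^{K-1}\omega_l(\Lambda_l-\Lambda_{l-1})=\sum_{l=0}^{K-1}\nu_l\Lambda_l,\tag{22}$$

where $\nu_l=\omega_l-\omega_{l+1}\ge0$ for $l<K-1$, and $\nu_{K-1}=\omega_{K-1}$.

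Summation by parts in (13) gives $\bar{\mathbf y}=\sum_l\nu_l\mathbf y_{l+1}$. The hypothesis of the lemma, with (21) and (22), yields

$$\bar y_e\ge\beta a_e\sum_l\nu_l\Lambda_l\ge\beta^2a_e\bar\Lambda.\tag{23}$$

It remains to evaluate $\bar\Lambda$. Put $C=1-\sum_{l<K-1}\omega_lh_l$ and $\theta=\omega_{K-1}h_{K-1}/C$. Since $C\ge1-s_{K-1}>h_{K-1}$, we have $0\le\theta\le\omega_{K-1}$.

The formula for $\Lambda_{K-1}$, applied to the new weights, gives $\bar\Lambda=(1+\theta)/C$. Also $d_e(\bar{\mathbf y})=C(1-\theta)$. Hence $a_e\bar\Lambda=(1-\theta^2)f_e(\bar{\mathbf y})$, and (23) gives

$$\bar y_e\ge\beta^2(1-\omega_{K-1}^2)f_e(\bar{\mathbf y})=\beta(\beta-\omega_K)f_e(\bar{\mathbf y}).\qquad■$$
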